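# Low-rank KYP parameterization for $\mathcal H_\infty$-optimal passivation: $2m$ columns are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorizing the Kalman–Yakubovich–Popov (KYP) inequality turns passivation into an unconstrained problem, but it can create non-global local minimizers. We determine how many columns the factor needs to exclude this for every objective. For a controllable system with $m$ inputs and a regular Popov function, we prove that every solution of the Lur'e equation with at least $2m$ columns persists under all small feasible perturbations of the data. The factorization therefore creates no local minimizers, whatever the state dimension and the supply rate, even if the objective is non-smooth or non-convex. We then settle the case of $\mathcal H_\infty$-optimal passivation when the feedthrough term has a positive definite symmetric part. With $2m$ columns, every local minimizer is global. With $m+1$ columns, this holds for almost every output matrix, and with $m$ columns it can fail on an open set. For each $m$, we construct one system that has a non-global local minimizer for every number of columns from $m$ to $2m-1$.

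**Keywords:** LTI systems, passivation, KYP lemma, $\mathcal H_\infty$-optimization, Burer–Monteiro factorization, spectral factors

**AMS subject classification:** 15A24, 47A68, 90C22, 90C26, 93B36, 93C05

## 1. Introduction

Models of circuits and other physical networks should be passive if they are to be interconnected safely, and models produced by data fitting often are not [8]. Restoring passivity is a convex problem, but its description by the KYP inequality carries an auxiliary matrix of the size of the state. The KLAP method of Nicodemus, Voigt, Gugercin, and Unger [13] removes both this matrix and the constraint by a low-rank factorization. The price is convexity: already with two states, a non-global local minimizer can appear [13, Sec. 3.3]. KLAP was developed for the $\mathcal H_2$-norm, and its authors name the $\mathcal H_\infty$-norm and the bounded real lemma as further targets. This raises the question of how wide the factor must be for the loss of convexity to be harmless for every objective.

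The setting is as follows. Consider the system
$$
\Sigma:\quad \dot x=Ax+Bu,\quad y=Cx+Du,\qquad G(s)=C(sI-A)^{-1}B+D,\tag{1.1}
$$
with $n$ states and $m$ inputs and outputs. All matrices are real, $A$ is Hurwitz, $(A,B)$ is controllable, and $R:=D+D^{\mathsf T}\succeq0$. Let $\mathcal C$ be the convex set of output matrices that render the system passive. For $r\ge m$, set $M:=[R^{1/2},\,0]\in\mathbb R^{m\times r}$ and $\mathcal L(X):=A^{\mathsf T}X+XA$, and define
$$
\widehat C(L):=B^{\mathsf T}\mathcal L^{-1}(-LL^{\mathsf T})+ML^{\mathsf T},\qquad L\in\mathbb R^{n\times r}.\tag{1.2}
$$
The image of this map is $\mathcal C$, and KLAP uses $r=m$; see [13, Thm. 2.3 and Prop. 2.4]. Writing $\widehat G(\cdot;L)$ for the transfer function with output matrix $\widehat C(L)$, the factorized *$\mathcal H_\infty$-optimal passivation problem* is
$$
\min_{L\in\mathbb R^{n\times r}}\mathcal J(L),\qquad \mathcal J(L):=\big\|G-\widehat G(\cdot;L)\big\|_{\mathcal H_\infty}.\tag{1.3}
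$$

We prove three results.

1. Solutions of the Lur'e equation with $r\ge2m$ columns persist under feasible perturbations of the data (Theorem 3.1). The result holds for any quadratic supply rate. It needs no strict feasibility, which matters because optimal passivations lie on the boundary of $\mathcal C$.
2. Consequently, $2m$ columns create no local minimizers for any objective, even if $A$ and $B$ are optimized too (Corollary 3.5). The number of unknowns in $L$ is only twice that of KLAP.
3. For problem (1.3) with $R\succ0$, the exact number of columns that excludes non-global local minimizers is $2m$ for all systems and $m+1$ for generic output matrices (Theorem 4.1).

### 1.1. Literature review and state-of-the-art

Passivation methods are surveyed in [8], and the convex formulation is studied in [6]. Factorized descriptions of passive systems are also used in model reduction [4, 16].

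The map (1.2) is a factorization of Burer–Monteiro type [5]. General guarantees for such factorizations concern smooth objectives and generic data. They require a rank of the order of the square root of the number of constraints [3], which here is $\sqrt{nm}$, and this order is optimal for general semidefinite programs [19]. The closest dimension-independent result is due to Legat, Yuan, and Parrilo [10]: for least-squares approximation by sums of squares of scalar univariate polynomials, two squares exclude non-global second-order critical points. Blekherman, Sinn, Velasco, and Zhang [2] show that the analogue for $m\times m$ matrix polynomials and $m+1$ squares fails on the boundary of the cone. These arguments use derivatives of the objective and do not apply to (1.3).

We use instead the known principle that an open parameterization creates no local minimizers [11, 14]. The points of openness of the product of constant matrices are characterized in [1, 14]. For the KYP inequality, the case $r=m$ is the classical question of which solutions of an algebraic Riccati equation are stable under perturbations. Ran and Rodman [15] studied it, and in general not all solutions are stable; see also [9]. The description of non-square spectral factors by inner functions, on which we build, is also classical [7, 12]. We are not aware of an earlier openness result for (1.2), or of a guarantee for (1.3), with a number of columns independent of $n$.

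### 1.2. Organization of the manuscript

Section 2 parameterizes the solutions of the Lur'e equation. Section 3 proves the persistence theorem and its consequences. Section 4 treats problem (1.3), and Section 5 concludes.

### 1.3. Notation

The open right and left half-planes are $\mathbb C^+$ and $\mathbb C^-$. For a real rational matrix $W$, we write $W^\sim(s):=W(-s)^{\mathsf T}$. The vectors $e_j$ form the standard basis, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Matrices may have no rows or no columns. A map is *open at a point* if it sends every neighborhood of that point onto a neighborhood of its image, relative to the stated target set.

## 2. Preliminaries and parameterization of spectral factors

### 2.1. The KYP inequality and the Lur'e equation

By *data* we mean a triple $\mathcal D=(A,B,Q)$ with a symmetric $Q\in\mathbb R^{(n+m)\times(n+m)}$. For general data, $A$ need not be Hurwitz. Set
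$$
\mathcal A:=[A,\,B],\qquad \mathcal E:=[I_n,\,0],\qquad \Xi(s):=\begin{bmatrix}(sI-A)^{-1}B\\ I_m\end{bmatrix},
$$
so that $\mathcal A\Xi=s\mathcal E\Xi$. The KYP operator and the Popov function are
$$
\mathcal W(X):=Q-\mathcal A^{\mathsf T}X\mathcal E-\mathcal E^{\mathsf T}X\mathcal A,\qquad \Phi:=\Xi^\sim Q\,\Xi .
$$

**Definition 2.1.** The data are *controllable* if $(A,B)$ is, *feasible* if $\mathcal W(X)\succeq0$ for some symmetric $X$, and *regular* if $\det\Phi\not\equiv0$. A *solution with $r$ columns* is a pair of a symmetric $X$ and a matrix $F\in\mathbb R^{(n+m)\times r}$ that satisfies the Lur'e equation
$$
\mathcal W(X)=FF^{\mathsf T}.\tag{2.1}
$$
A solution with $m$ columns is *minimum phase* if the pencil
$$
\mathcal S(s):=\begin{bmatrix}s\mathcal E-\mathcal A\\ F^{\mathsf T}\end{bmatrix}
$$
is invertible for all $s\in\mathbb C^+$.

Every solution gives a spectral factor $W:=F^{\mathsf T}\Xi$ with $W^\sim W=\Phi$. For $r=m$, we have $\det\mathcal S(s)=\det(sI-A)\det W(s)$. Since $\Phi(\infty)$ is the lower right $m\times m$ block $Q_{22}$ of $Q$, the data are regular whenever $Q_{22}\succ0$.

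Passivity with output matrix $\widehat C$ corresponds to
$$
Q=\begin{bmatrix}0&\widehat C^{\mathsf T}\\ \widehat C&R\end{bmatrix},\qquad \Phi=\widehat G+\widehat G^\sim .\tag{2.2}
$$
By the KYP lemma, $\widehat C\in\mathcal C$ is equivalent to feasibility, and also to $\Phi\succeq0$ on $\mathrm i\mathbb R$. Moreover, $\widehat C(L)=\widehat C$ holds exactly if $F=\left[\begin{smallmatrix}L\\ M\end{smallmatrix}\right]$ belongs to a solution of (2.1). We need the following classical result on Riccati equations.

**Theorem 2.2** ([20], [9, Cha. 9])**.** *Controllable and feasible data with $Q_{22}\succ0$ have a minimum phase solution.*

**Lemma 2.3.** *Let $\mathcal D$ be controllable.*

1. *If $v^{\mathsf T}\Xi\equiv0$ for a constant vector $v$, then $v=0$.*
2. *If $X$ is symmetric and $\mathcal A^{\mathsf T}X\mathcal E+\mathcal E^{\mathsf T}X\mathcal A\preceq0$, then $X=0$. In particular, $F$ determines $X$ in (2.1).*
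3. *Let $\mathcal D$ also be regular, and let $\mathcal D_j\to\mathcal D$ be feasible. Then, along a subsequence, the $\mathcal D_j$ have minimum phase solutions that converge to a minimum phase solution for $\mathcal D$.*

*Proof.* The first statement is immediate from controllability. In the second, the lower right block of the matrix vanishes, so $XB=0$. If $Xv=0$, then $v^{\mathsf T}(A^{\mathsf T}X+XA)v=0$, and semi-definiteness gives $XAv=0$. Thus $\ker X$ is $A$-invariant and contains $\operatorname{im}B$, so $X=0$.

For the third statement, assume first that minimum phase solutions $(X_j,F_j)$ exist. They are bounded, since otherwise a limit point of $X_j/\|X_j\|$ would contradict the second statement. Any limit point of the sequence is a solution for $\mathcal D$. It satisfies $\det\mathcal S\not\equiv0$ by regularity, so it is minimum phase by Hurwitz's theorem on zeros of limits.

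Applying this argument to the sequence $Q+I/j$ and using Theorem 2.2 shows that all controllable, regular, and feasible data have a minimum phase solution. Controllability and regularity are open conditions, so the initial assumption holds for all large $j$. ∎

### 2.2. Parameterization of all solutions with $r$ columns

The next identity produces new solutions from a given one.

**Lemma 2.4.** *Let $(X_0,F_0)$ be a solution, and let $T,Y,B_0,K$ and $\Delta=\Delta^{\mathsf T}$ satisfy*
$$
T\mathcal A=YT\mathcal E+B_0F_0^{\mathsf T},\tag{2.3}
$$
$$
Y^{\mathsf T}\Delta+\Delta Y+\Delta B_0B_0^{\mathsf T}\Delta+KK^{\mathsf T}=0.\tag{2.4}
$$
*Then $X=X_0+T^{\mathsf T}\Delta T$ and $F=[F_0,\,0]-\mathcal E^{\mathsf T}T^{\mathsf T}[\Delta B_0,\,K]$ form a solution for the same data.*

*Proof.* With $J:=T\mathcal E$, equation (2.3) gives
$$
\mathcal W(X)=F_0F_0^{\mathsf T}-F_0B_0^{\mathsf T}\Delta J-J^{\mathsf T}\Delta B_0F_0^{\mathsf T}-J^{\mathsf T}(Y^{\mathsf T}\Delta+\Delta Y)J.
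$$
By (2.4), this equals $FF^{\mathsf T}$. ∎

Let $(X_-,F_-)$ be a minimum phase solution for controllable data, with spectral factor $W_-$ and pencil $\mathcal S$. The real Weierstrass form provides invertible matrices $\mathcal T,\mathcal V$ with
$$
\mathcal T\mathcal S(s)\mathcal V=\operatorname{diag}\big(sI-\bar Y,\ \mathcal S_0(s)\big),\tag{2.5}
$$
where $\bar Y$ is Hurwitz and all eigenvalues of $\mathcal S_0$ lie in $\mathrm i\mathbb R\cup\{\infty\}$. Write the first block row of $\mathcal T$ as $[\bar T,\,\bar B]$, where $\bar B$ has $m$ columns. Comparing coefficients shows that $\bar T\mathcal E$ is the first block row of $\mathcal V^{-1}$. Hence $\bar T$ has full row rank, and
$$
\bar T\mathcal A=\bar Y\bar T\mathcal E+\bar BF_-^{\mathsf T}.\tag{2.6}
$$

Let $\Pi$ be a matrix of full row rank whose kernel is $\bar Y$-invariant. Define $Y$ by $Y\Pi=\Pi\bar Y$, and set $T:=\Pi\bar T$ and $B_0:=\Pi\bar B$. Then $Y$ is Hurwitz and (2.3) holds with $F_0=F_-$. Multiplying (2.3) by $\Xi$ yields
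$$
T\mathcal E\,\Xi(s)=(sI-Y)^{-1}B_0W_-(s),\tag{2.7}
$$
so $(Y,B_0)$ is controllable by Lemma 2.3(1). For every matrix $N$ with $r-m$ columns, the equation
$$
YP+PY^{\mathsf T}+B_0B_0^{\mathsf T}+NN^{\mathsf T}=0\tag{2.8}
$$
therefore has a unique solution $P=P(N)\succ0$. Lemma 2.4 with $\Delta=P^{-1}$ and $K=P^{-1}N$ shows that
$$
X(N):=X_-+T^{\mathsf T}P^{-1}T,\qquad F(N):=[F_-,\,0]-\mathcal E^{\mathsf T}T^{\mathsf T}P^{-1}[B_0,\,N]\tag{2.9}
$$
is a solution with $r$ columns. The converse is a version of the classical inner–outer description [7, 12]. We include a proof because we allow zeros on the imaginary axis and at infinity.

**Proposition 2.5.** *Every solution with $r\ge m$ columns equals $(X(N),F(N)O)$ for some $\Pi$, some $N$, and some orthogonal $O$. If $Q_{22}=R\succ0$ and the last $m$ rows of $F_-$ and $F$ are $R^{1/2}$ and $M$, then we can take $O=I$.*

*Proof.* Let $W$ be the spectral factor of $(X,F)$, and set $U:=WW_-^{-1}$. Then $U^\sim U=I$. From $\mathcal S\Xi=\left[\begin{smallmatrix}0\\ W_-\end{smallmatrix}\right]$ and (2.5), we obtain
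$$
U=F^{\mathsf T}\mathcal S^{-1}\begin{bmatrix}0\\ I\end{bmatrix}=\bar C(sI-\bar Y)^{-1}\bar B+U_0(s)
$$
for some $\bar C$, where all poles of $U_0$ lie in $\mathrm i\mathbb R\cup\{\infty\}$. Since $U$ is bounded on $\mathrm i\mathbb R$, the function $U_0$ is constant. It has orthonormal columns, so after multiplying $F$ by an orthogonal matrix we have $U_0=\left[\begin{smallmatrix}I\\ 0\end{smallmatrix}\right]$. Under the additional hypothesis this holds from the start, because $U_0=M^{\mathsf T}R^{-1/2}$.

Choose $\Pi$ so that its kernel is the unobservable subspace of $(\bar C,\bar Y)$. Then $U=U_0+C_U(sI-Y)^{-1}B_0$ is a minimal realization. With its observability Gramian $\Delta\succ0$, we have
$$
0=U^\sim U-I=\Upsilon+\Upsilon^\sim,\qquad \Upsilon:=(U_0^{\mathsf T}C_U+B_0^{\mathsf T}\Delta)(sI-Y)^{-1}B_0 .
$$
As $\Upsilon$ is stable and strictly proper, it vanishes. Controllability gives $C_U^{\mathsf T}=-\Delta[B_0,\,N]$ for some $N$, and the Lyapunov equation for $\Delta$ becomes (2.8) with $P=\Delta^{-1}$. By (2.7), $W=UW_-=F(N)^{\mathsf T}\Xi$. Lemma 2.3 now yields $F=F(N)$ and $X=X(N)$. ∎

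## 3. Persistence of solutions with $2m$ columns

### 3.1. The persistence theorem

We call a solution for $\mathcal D$ *persistent* if, for every $\varepsilon>0$, all feasible data sufficiently close to $\mathcal D$ have a solution with the same number of columns within distance $\varepsilon$ of it.

**Theorem 3.1.** *For controllable and regular data, every solution with $r\ge2m$ columns is persistent. For all $m\le r<2m$, there are controllable data with $Q_{22}=I$ and a solution with $r$ columns that is not persistent.*

The second statement is proved in Section 4.3. For the first, we need an elementary observation.

**Lemma 3.2.** *If $Z=Z^{\mathsf T}$ and $YZ+ZY^{\mathsf T}=0$, then $\operatorname{im}Z$ is $Y$-invariant and the restriction of $Y$ to it has trace zero.*

*Proof.* Invariance follows from $YZ=-ZY^{\mathsf T}$. Write $Z=VZ_0V^{\mathsf T}$ with $V$ injective and $Z_0$ invertible, and let $YV=VY_0$. Then $Y_0=-Z_0Y_0^{\mathsf T}Z_0^{-1}$. ∎

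*Proof of the first statement of Theorem 3.1.* Suppose that feasible data $\mathcal D_j\to\mathcal D$ have no solution within distance $\varepsilon$ of a solution $(X,F)$ for $\mathcal D$.

*Step 1: separating the zeros on the axis.* By Lemma 2.3(3), we may assume that minimum phase solutions for $\mathcal D_j$ converge to a minimum phase solution $(X_-,F_-)$ for $\mathcal D$. The two blocks in (2.5) have disjoint spectra. Such a block diagonalization of a regular pencil extends continuously to all nearby pencils [17]. Hence there are
$$
(\bar T_j,\bar Y_j,\bar B_j)\to(\bar T,\bar Y,\bar B)
$$
that satisfy (2.6) for $\mathcal D_j$ and its minimum phase solution.

*Step 2: moving among the solutions for $\mathcal D$.* Orthogonal right factors do not affect (2.1). By Proposition 2.5, we may thus assume $(X,F)=(X(N),F(N))$. Since $N$ has at least $m$ columns, we can form
$$
N_t:=N+t\,[B_0,\,0].
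$$
The pair $(Y,N_t)$ is controllable for large $t$, because $(Y,B_0)$ is. The minors of its controllability matrix are polynomials in $t$, so it is controllable for all but finitely many $t$. We replace $N$ by $N_t$ for a small such $t$, which moves $(X(N),F(N))$ by less than $\varepsilon/2$.

*Step 3: the new solution is a regular point.* The matrices $\bar\Delta:=\Pi^{\mathsf T}P^{-1}\Pi$ and $\bar K:=\Pi^{\mathsf T}P^{-1}N$ solve
$$
\bar Y^{\mathsf T}\Delta+\Delta\bar Y+\Delta\bar B\bar B^{\mathsf T}\Delta+KK^{\mathsf T}=0.\tag{3.1}
$$
We claim that the derivative of the left-hand side with respect to $(\Delta,K)$ at this point maps onto the symmetric matrices. Otherwise, there is a symmetric $Z\ne0$ orthogonal to its image. With $\widetilde Y:=\bar Y+\bar B\bar B^{\mathsf T}\bar\Delta$, this means
$$
\widetilde YZ+Z\widetilde Y^{\mathsf T}=0,\qquad Z\bar K=0.
$$
By Lemma 3.2, there is a complex vector $v\ne0$ with $\widetilde Yv=\lambda v$, $\operatorname{Re}\lambda\ge0$, and $\bar K^{\mathsf T}v=0$. Set $w:=P^{-1}\Pi v$. Then $N^{\mathsf T}w=0$, and (2.8) gives
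$$
\lambda Pw=\Pi\widetilde Yv=(YP+B_0B_0^{\mathsf T})w=-PY^{\mathsf T}w .
$$
Since $(Y,N)$ is controllable, the Hautus test yields $w=0$. Hence $\bar\Delta v=0$ and $\bar Yv=\lambda v$. This is impossible because $\bar Y$ is Hurwitz, and the claim follows.

*Step 4: conclusion.* By the implicit function theorem, equation (3.1) with coefficients $(\bar Y_j,\bar B_j)$ has solutions that converge to $(\bar\Delta,\bar K)$. Lemma 2.4, applied with $(\bar T_j,\bar Y_j,\bar B_j)$, turns them into solutions for $\mathcal D_j$ that converge to $(X(N),F(N))$. This contradicts the choice of $\mathcal D_j$. ∎

**Remark 3.3.** The hypothesis $r\ge2m$ enters only in Step 2. That step succeeds as soon as $r-m$ is at least the largest geometric multiplicity of an eigenvalue of $Y$. A failure at $r=2m-1$ thus requires an eigenvalue with $m$ Jordan blocks, which guides the construction in Section 4.3.

**Example 3.4.** Regularity cannot be dropped, however large $r$ is. Let $A=-I_2$, $B=I_2$, and $Q=ff^{\mathsf T}$ with $f=[0,t,1,0]^{\mathsf T}$. The KYP inequality forces $X=\operatorname{diag}(x,0)$ and reduces to
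$$
\begin{bmatrix}2x&0&-x\\ 0&t^2&t\\ -x&t&1\end{bmatrix}\succeq0 .
$$
For $t\ne0$, only $x=0$ is feasible. For $t=0$, the value $x=2$ gives a matrix of rank one. The corresponding solutions are not persistent.

### 3.2. Consequences for local minimizers

**Corollary 3.5.** *Let $r\ge2m$.*

1. *Let the data $\mathcal D(z)$ depend continuously on $z$ in a metric space, and let $f$ be any real function of $z$. Suppose that $(z_0,X_0,F_0)$ locally minimizes $f(z)$ subject to (2.1), and that $\mathcal D(z_0)$ is controllable and regular. Then $z_0$ locally minimizes $f$ among all $z$ with feasible data.*
2. *The map $L\mapsto\widehat C(L)$ onto $\mathcal C$ is open at every $L$ for which the data (2.2) are regular, and hence everywhere if $R\succ0$. The same holds for the map $(A,B,L)\mapsto(A,B,\widehat C(L))$ onto the passive triples with $A$ Hurwitz and $(A,B)$ controllable.*

*Proof.* The first statement is immediate from persistence. For the second, consider passive triples converging to $(A,B,\widehat C(L))$. Persistence provides factors $F_j\to\left[\begin{smallmatrix}L\\ M\end{smallmatrix}\right]$. Their lower blocks satisfy $M_jM_j^{\mathsf T}=MM^{\mathsf T}$, so $M_j=MO_j$ with orthogonal $O_j$. Along a subsequence, $O_j\to O$ with $MO=M$. The factors $F_jO_j^{\mathsf T}O$ have lower block $M$, and their upper blocks converge to $L$. Thus every such sequence of triples has a subsequence with preimages converging to $(A,B,L)$, which is openness. ∎

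The first statement covers the bounded real lemma, where $Q=\operatorname{diag}(0,I)-[\widehat C,\,D]^{\mathsf T}[\widehat C,\,D]$. If $\|D\|_2<1$, then every local minimizer of the factorized problem of finding the nearest contractive system by changing $C$ is global, in any norm. The second statement covers passive model reduction and identification with free poles. These problems may have local minimizers of their own, but the factorization adds none.

## 4. $\mathcal H_\infty$-optimal passivation

**Theorem 4.1.** *Consider problem (1.3) with $R\succ0$.*

1. *If $r\ge2m$, then every local minimizer is global.*
2. *If $r\ge m+1$ and $A,B,D$ are fixed, then the same holds for all $C$ outside a semialgebraic set of measure zero.*
3. *For every $m$, there is a non-passive system with $n=4m^2$ and $R=I$ for which (1.3) has a non-global local minimizer for each $r\in\{m,\dots,2m-1\}$. For the same $A,B,D$ and $r=m$, non-global local minimizers exist for a non-empty open set of matrices $C$.*

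Throughout this section, $f(C'):=\|C'(sI-A)^{-1}B\|_{\mathcal H_\infty}$, so that $\mathcal J(L)=f(C-\widehat C(L))$. The function $f$ is convex and semialgebraic, and the first two statements use nothing else about it.

### 4.1. Case $r\ge2m$

*Proof of Theorem 4.1(1).* If $L$ is a local minimizer, then Corollary 3.5(2) shows that $\widehat C(L)$ locally minimizes the convex function $f(C-\cdot)$ on the convex set $\mathcal C$. Hence it is a global minimizer. ∎

For singular $R$, the same proof applies to every local minimizer whose Popov function is not identically singular.

### 4.2. Case $r\ge m+1$ with a generic output matrix

We reduce the problem to a differentiable objective and use the following auxiliary result, which is in the spirit of [10].

**Lemma 4.2.** *Let $R\succ0$ and $r\ge m+1$. Let $L$ be a local minimizer of $h\circ\widehat C$, where $h$ is differentiable at $\widehat C_0:=\widehat C(L)$ with gradient $S$. Then $\langle S,C'-\widehat C_0\rangle\ge0$ for all $C'\in\mathcal C$.*

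*Proof.* Let $Z=Z^{\mathsf T}$ solve $AZ+ZA^{\mathsf T}+\frac12(BS+S^{\mathsf T}B^{\mathsf T})=0$. Then
$$
\langle S,\widehat C(L')\rangle=\operatorname{tr}(L'^{\mathsf T}ZL')+\operatorname{tr}(L'^{\mathsf T}S^{\mathsf T}M)
$$
for all $L'$, and $L$ is a critical point of this quadratic function. It suffices to show $Z\succeq0$, because $L$ then minimizes it.

Choose a minimum phase solution for $\widehat C_0$ with $F_-=\left[\begin{smallmatrix}L_-\\ R^{1/2}\end{smallmatrix}\right]$. The matrix $Y_-:=A-BR^{-1/2}L_-^{\mathsf T}$ has no eigenvalues in $\mathbb C^+$. Let $\mathcal N_-$ and $\mathcal N_0$ be its spectral subspaces for $\mathbb C^-$ and $\mathrm i\mathbb R$. By Proposition 2.5,
$$
L=L(N):=[L_-,\,0]-T^{\mathsf T}P(N)^{-1}[B_0,\,N],
$$
and (2.3) reads $B_0=TBR^{-1/2}$ and $TY_-=YT$.For $N'$ near $N$, we have $\widehat C(L(N'))=\widehat C_0$. So $L(N')$ is also a local minimizer, and
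$$
2ZL(N')+S^{\mathsf T}M=0.\tag{4.1}
$$
The last $r-m\ge1$ columns give $ZT^{\mathsf T}P(N')^{-1}N'=0$. By analyticity, this holds for all $N'$, and differentiation at $N'=0$ yields $ZT^{\mathsf T}=0$. The first $m$ columns of (4.1) now give $S^{\mathsf T}=-2ZL_-R^{-1/2}$, so $Y_-Z+ZY_-^{\mathsf T}=0$. By Lemma 3.2, $\operatorname{im}Z\subseteq\mathcal N_0$. Since $\mathbb R^n=\mathcal N_-^\perp\oplus\mathcal N_0^\perp$, it remains to prove $\xi^{\mathsf T}Z\xi\ge0$ for $\xi\in\mathcal N_-^\perp$.

Set $K_\xi:=[\xi,\,0]\in\mathbb R^{n\times(r-m)}$. The Sylvester equation
$$
T'Y_--YT'=NK_\xi^{\mathsf T}
$$
has a solution $T'$. Indeed, we can take $T'=0$ on $\mathcal N_-$, and on $\mathcal N_0$ the spectra of $Y_-$ and $Y$ are disjoint. Put $T_t:=T+tT'$ and $B_t:=T_tBR^{-1/2}$. Then
$$
T_t\mathcal A=YT_t\mathcal E+[B_t,\,N]\begin{bmatrix}L_-&tK_\xi\\ R^{1/2}&0\end{bmatrix}^{\mathsf T}.
$$
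For small $t$, the controllability Gramian $P_t$ of $(Y,[B_t,N])$ is invertible. Define
$$
L_t:=[L_-,\,tK_\xi]-T_t^{\mathsf T}P_t^{-1}[B_t,\,N].
$$
Then $L_t\to L$ as $t\to0$. Lemma 2.4 with $\Delta=P_t^{-1}$ and an empty $K$ gives
$$
\widehat C(L_t)=\widehat C([L_-,\,tK_\xi])=\widehat C_0+t^2B^{\mathsf T}\mathcal L^{-1}(-\xi\xi^{\mathsf T}).
$$
Local minimality now implies $0\le\langle S,B^{\mathsf T}\mathcal L^{-1}(-\xi\xi^{\mathsf T})\rangle=\xi^{\mathsf T}Z\xi$. ∎

*Proof of Theorem 4.1(2).* We use three standard facts [18]. A semialgebraic set with empty interior has measure zero. A semialgebraic family of non-empty sets has a semialgebraic selection. A semialgebraic map on an open set is continuously differentiable on a dense open subset.

The set of matrices $C$ that admit a non-global local minimizer is semialgebraic. Suppose that it has an interior point. Select semialgebraically a non-global local minimizer $L(C)$ and a radius $\rho(C)>0$ within which it is optimal, and set
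$$
v(C):=f\big(C-\widehat C(L(C))\big).
$$
Choose $C_0$ near which $L(\cdot)$, $\rho$, and $v$ are continuously differentiable. Write $L_0:=L(C_0)$, $\widehat C_0:=\widehat C(L_0)$, and $S:=\nabla v(C_0)$. By continuity of $L(\cdot)$ and $\rho$,
$$
v(C)\le f\big(C-\widehat C(L)\big)\qquad\text{for all $(C,L)$ near $(C_0,L_0)$,}\tag{4.2}
$$
with equality at $(C_0,L_0)$.

Taking $L=L_0$ in (4.2) shows that $S$ is a subgradient of the convex function $f$ at $C_0-\widehat C_0$. Taking $C=C_0+\widehat C(L)-\widehat C_0$ shows that $L_0$ locally minimizes $h\circ\widehat C$ for $h(C'):=-v(C_0+C'-\widehat C_0)$. By Lemma 4.2, every $C'\in\mathcal C$ satisfies
$$
f(C_0-C')\ge f(C_0-\widehat C_0)+\langle S,\widehat C_0-C'\rangle\ge f(C_0-\widehat C_0).
$$
Thus $L_0$ is a global minimizer, a contradiction. ∎

### 4.3. Case $r<2m$

The construction combines two ingredients. First, a factor with fewer than $2m$ columns forces all nearby Popov functions to satisfy a bilinear relation near certain real points. Second, we arrange that every passive system with a smaller error violates one of these relations. Interpolation connects the real points to the imaginary axis, by means of the polynomial
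$$
\pi(s):=\prod_{j=1}^m(j^2-s^2)+s\prod_{j=1}^{m-1}\big(s^2+(j+\tfrac12)^2\big).
$$

**Lemma 4.3.** *There are a real monic Hurwitz polynomial $d$ of degree $4m$, a real polynomial $q$ of smaller degree, distinct numbers $\lambda_1,\dots,\lambda_m>0$, frequencies $0<\omega_1<\dots<\omega_{3m}$, and a partition $\{1,\dots,3m\}=\mathcal I\cup\mathcal K$ with $|\mathcal I|=2m$, such that:*

- (a) *$|q/d|\le1$ on $\mathrm i\mathbb R$, with equality exactly at $\pm\mathrm i\omega_l$ for $l\in\mathcal I$.*
- (b) *At $s=\mathrm i\omega_l$, the number $q(s)\pi(s)/s$ for $l\in\mathcal I$, and the number $d(s)\pi(s)/s$ for $l\in\mathcal K$, is real with sign $(-1)^{l-1}$.*
- (c) *$(d\pi)(\lambda_j)=-(d\pi)(-\lambda_j)>0$ and $d(\lambda_j)d(-\lambda_j)>0$ for all $j$.*
- (d) *$\operatorname{Re}(q/d)(\mathrm i\omega_l)<0$ for $l\in\mathcal K$.*

*Proof.* Let $\theta(s):=\prod_{j=1}^{2m}(s^2+j^2)$, and write $\pi(\mathrm ij)=a_j+\mathrm ib_j$ and $\theta'(\mathrm ij)=\mathrm i\beta_j$. Then $a_j>0$, and for $j\le m$ both $b_j$ and $\beta_j$ have sign $(-1)^{j-1}$. Set $\sigma_j:=(-1)^j$ for $j\le m$ and $\sigma_j:=(-1)^{j+m-1}$ for $j>m$. Let $q_0$ be the real polynomial of degree less than $4m$ with
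$$
(q_0\pi)(\mathrm ij)=\sigma_j\,\mathrm ij,\qquad j=1,\dots,2m.
$$
For small $\eta>0$, set $q:=\eta q_0$ and let $d$ be the monic Hurwitz polynomial with $dd^\sim=\theta^2+qq^\sim$. Then $|q/d|\le1$ on $\mathrm i\mathbb R$, with equality exactly at the zeros of $\theta$.

Near $\mathrm ij$, the zeros of $dd^\sim$ solve $\theta=\pm\mathrm i\eta\sqrt{q_0q_0^\sim}$. Hence the zeros of $d$ are $\pm\mathrm ij-\eta\kappa_j+O(\eta^2)$, where $\kappa_j:=|q_0(\mathrm ij)/\beta_j|>0$. As $\eta\to0$, we obtain $d\to\theta$ and, locally uniformly in $t\in\mathbb R$,
$$
\eta^{-1}(d\pi)(\mathrm ij+\mathrm i\eta t)\to\mathrm i\beta_j(\kappa_j+\mathrm it)(a_j+\mathrm ib_j).
$$
The real part of the limit changes sign at $t_j:=-\kappa_jb_j/a_j$. Its imaginary part there is $\gamma_j:=\beta_j\kappa_j(a_j^2+b_j^2)/a_j$. For $j\le m$, we thus find $\nu_j=j+\eta t_j+o(\eta)$ such that $(d\pi)(\mathrm i\nu_j)/(\mathrm i\nu_j)$ is real with sign $(-1)^{j-1}$. Moreover, $\nu_j<j$ for odd $j$ and $\nu_j>j$ for even $j$.

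Let the $\omega_l$ be the numbers $1,\dots,2m,\nu_1,\dots,\nu_m$ in increasing order, with $\mathcal I$ indexing the integers. Then (a) holds. For $j\le m$, the pair $\{j,\nu_j\}$ occupies positions $2j-1$ and $2j$, with signs $+$ and $-$ in this order. For $j>m$, the number $j$ has position $j+m$. This proves (b). Statement (d) follows from $(q/d)(\mathrm i\nu_j)\to\sigma_jj/\gamma_j<0$.

Finally, the even part of $d\pi$ converges to $\theta(s)\prod_{j\le m}(j^2-s^2)$, so it has real zeros $\lambda_j\to j$ for $j\le m$. Since $(\theta\pi)(j)>0$ and $\theta(j)^2>0$, statement (c) holds for small $\eta$. ∎

Let $(A,B)$ be the direct sum of $m$ copies of the controller companion form of $d$, and let $D:=\frac12I$. Then $C'(sI-A)^{-1}B$ ranges over all $E/d$, where $E$ is a real $m\times m$ polynomial matrix of degree less than $4m$. Likewise, $W_L:=M^{\mathsf T}+L^{\mathsf T}(sI-A)^{-1}B$ ranges over all real $r\times m$ rational matrices with common denominator $d$ and value $M^{\mathsf T}$ at infinity. We write $\Phi_L:=W_L^\sim W_L$ and
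$$
p(s):=\prod_{l\in\mathcal K}(s^2+\omega_l^2),\qquad \phi(s):=\frac{p(s)^2\prod_{j=1}^m(s^2-\lambda_j^2)^2}{d(s)d(-s)}.
$$

**Lemma 4.4.** *Let $m\le r<2m$. There is an $L_0\in\mathbb R^{n\times r}$ with $\Phi_{L_0}=\phi I$ and the following property. For $L$ near $L_0$ and $j=1,\dots,m$, there are $\mu_j\in\mathbb R$ and $u_j,w_j\in\mathbb R^m$ with*
$$
u_j^{\mathsf T}\Phi_L(\mu_j)w_j=0,\tag{4.3}
$$
*such that $(\mu_j,u_j,w_j)\to(\lambda_j,e_j,e_j)$ as $L\to L_0$.*

*Proof.* Let $k:=r-m\le m-1$. Starting from $\Omega_0:=M^{\mathsf T}$, we define $\Omega_j:=V_j\Omega_{j-1}$ with
$$
V_j(s):=(s-\lambda_j)^2\Gamma_++(s^2-\lambda_j^2)\Gamma_0+(s+\lambda_j)^2\Gamma_- .
$$
Here $\Gamma_+,\Gamma_0,\Gamma_-$ are orthogonal projections of ranks $m-1$, $1$, and $k$ that sum to $I_r$ and depend on $j$. For any such choice, $V_j^\sim V_j=(s^2-\lambda_j^2)^2I$.

To choose the projections, put $\Omega_\pm:=\Omega_{j-1}(\pm\lambda_j)$. Then $\Omega_-^{\mathsf T}\Omega_+$ is a non-zero multiple of $I$. The hyperplane $(\Omega_+e_j)^\perp$ has dimension $k+m-1$. It meets $\operatorname{im}\Omega_-$ in dimension $m-1$, and it contains $\ker\Omega_+^{\mathsf T}$, which has dimension $k\le m-1$. It therefore contains a $k$-dimensional subspace $\mathcal R$ that meets both spaces trivially.

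Let $\Gamma_-$ project onto $\mathcal R$. Then $(I-\Gamma_-)\Omega_-$ is injective, while $\Gamma_-\Omega_+$ has rank $k$ and annihilates $e_j$. Let $\Gamma_0$ project onto the span of $(I-\Gamma_-)\Omega_-e_j$.

Define $L_0$ by $W_{L_0}=(p/d)\,\Omega_m$, so that $\Phi_{L_0}=\phi I$. Fix $j$. Near $\pm\lambda_j$, split $(V_m\cdots V_{j+1})^{-1}W_L$ into its components $W_1$ in $\mathcal R^\perp$ and $W_2$ in $\mathcal R$, using orthonormal bases. Then $W_1$ is square, and
$$
\Phi_L=\Big(\prod_{l>j}(s^2-\lambda_l^2)^2\Big)\big(W_1^\sim W_1+W_2^\sim W_2\big).
$$
For $L=L_0$, the determinant of $W_1$ has a simple zero at $-\lambda_j$, and $e_j$ spans the kernel there. Also, $W_2(\lambda_j)$ has full row rank and annihilates $e_j$.

For nearby $L$, the real function $\det W_1$ thus has a zero $-\mu_j$ near $-\lambda_j$, with a kernel vector $u_j$ near $e_j$. The projection $w_j$ of $e_j$ onto $\ker W_2(\mu_j)$ is near $e_j$ by the rank condition. Since $W_1(-\mu_j)u_j=0$ and $W_2(\mu_j)w_j=0$, equation (4.3) follows. ∎

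*Proof of Theorem 4.1(3).* Let $\widehat G_0:=\widehat G(\cdot;L_0)$. This function is determined by $D$ and $\phi$, so it does not depend on $r$. For small $\varepsilon>0$, consider
$$
G:=\widehat G_0+\varepsilon\,\frac qd\,I .
$$
By Lemma 4.3(a) and (d), we have $\mathcal J(L_0)=\varepsilon$, and $G$ is not passive. Below, $\lesssim$ and $\gtrsim$ hide positive constants independent of $\varepsilon$ and $L$, and $\|E\|$ denotes a fixed norm of the coefficients of $E$.

*Step 1: an interpolation identity.* To a perturbation $\widehat G_0+E/d$ we associate
$$
\Psi:=\frac Ed+\Big(\frac Ed\Big)^{\sim},\qquad H:=\frac{\pi E-(\pi E)^\sim}{s},\qquad H_l:=(-1)^{l-1}H(\mathrm i\omega_l).
$$
For $l\in\mathcal I$, put $\Lambda_l:=(E/q)(\mathrm i\omega_l)$. By Lemma 4.3(b) and (c), there are constants $c_l,c_j'>0$ such that
$$
H_l=c_l(\Lambda_l+\Lambda_l^{\mathsf H})\ \ (l\in\mathcal I),\qquad H_l=c_l\Psi(\mathrm i\omega_l)\ \ (l\in\mathcal K),\qquad H(\lambda_j)=c_j'\Psi(\lambda_j).\tag{4.4}
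$$
The real polynomial matrix $sH$ has degree less than $6m$, so it is determined linearly by its values at the points $\pm\mathrm i\omega_l$. The diagonal entries of $H$ are polynomials in $s^2$ of degree less than $3m$. Lagrange's formula gives
$$
e_j^{\mathsf T}H(\lambda_j)e_j=\sum_{l=1}^{3m}\Big(\prod_{l'\ne l}\frac{\lambda_j^2+\omega_{l'}^2}{|\omega_{l'}^2-\omega_l^2|}\Big)\,e_j^{\mathsf T}H_le_j ,\tag{4.5}
$$
in which all weights are positive.

*Step 2: $L_0$ is a local minimizer.* Let $L$ be near $L_0$ with $\mathcal J(L)\le\varepsilon$, and write $\widehat G(\cdot;L)=\widehat G_0+E/d$. We show that $E=0$.

For $l\in\mathcal K$, we have $\Phi_{L_0}(\mathrm i\omega_l)=0$, so passivity gives $H_l\succeq0$. For $l\in\mathcal I$, the bound on $\mathcal J(L)$ gives $\|\varepsilon I-\Lambda_l\|_2\le\varepsilon$, that is,
$$
\Lambda_l+\Lambda_l^{\mathsf H}\succeq\varepsilon^{-1}\Lambda_l^{\mathsf H}\Lambda_l .
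$$
Thus all $H_l$ are positive semi-definite. The $2m$ values $\Lambda_l$ and their conjugates determine $E$, so
$$
\tau:=\sum_l\operatorname{tr}H_l\gtrsim\|E\|^2/\varepsilon .
$$
Step 1 gives $\|H(\lambda_j)\|\lesssim\tau$ and $\sum_je_j^{\mathsf T}H(\lambda_j)e_j\gtrsim\tau$. If $L$ is close enough to $L_0$, then $u_j$ and $w_j$ are close to $e_j$, and hence
$$
\sum_{j=1}^m u_j^{\mathsf T}H(\lambda_j)w_j\gtrsim\tau\gtrsim\|E\|^2/\varepsilon .\tag{4.6}
$$

On the other hand, $\phi$ has a double zero at $\lambda_j$ and is non-negative nearby, by Lemma 4.3(c). Hence
$$
u_j^{\mathsf T}\Phi_{L_0}(\mu_j)w_j\gtrsim(\mu_j-\lambda_j)^2 .\tag{4.7}
$$
Insert $\Phi_L=\Phi_{L_0}+\Psi$ into (4.3). With constants $c,c'>0$, we get
$$
u_j^{\mathsf T}\Psi(\lambda_j)w_j\le-c\,(\mu_j-\lambda_j)^2+c'\,|\mu_j-\lambda_j|\,\|E\|\lesssim\|E\|^2 .
$$
By (4.4), the left-hand side of (4.6) is therefore $\lesssim\|E\|^2$. For sufficiently small $\varepsilon$, this forces $E=0$. One such $\varepsilon$ serves all $r\in\{m,\dots,2m-1\}$.

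*Step 3: $L_0$ is not a global minimizer.* Write $\pi=\pi_e(s^2)+s\pi_o(s^2)$, and take $E=(E_e(s^2)+sE_o(s^2))I$ with scalar polynomials $E_e,E_o$ of degree less than $2m$. Then
$$
H=2(\pi_eE_o+\pi_oE_e)I .
$$
The polynomials $\pi_e$ and $\pi_o$ are coprime and have degrees $m$ and $m-1$. So the scalar factor can be any polynomial in $s^2$ of degree less than $3m$, and we choose it such that $H_l=I$ for all $l$.

By (4.4), $\Psi$ is then positive definite at all zeros of $\phi$ on the axis, and $\Lambda_l+\Lambda_l^{\mathsf H}\succ0$ at all points where $|q/d|=1$. Away from these points, including at infinity, $\phi$ is bounded away from zero and $|q/d|$ is bounded away from one. For small $t>0$, the system $\widehat G_0+tE/d$ is thus passive and has distance less than $\varepsilon$ from $G$.

*Step 4: an open set for $r=m$.* Choose distinct numbers $\alpha_1,\dots,\alpha_m>\max_j\lambda_j$, and redefine $L_0$ by
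$$
W_{L_0}=\frac pd\,\operatorname{diag}\big((s^2-\lambda_j^2)(s+\alpha_j)^{2m-2}\big)_{j=1}^m .
$$
The determinant has a simple zero at $-\lambda_j$ with kernel vector $e_j$. This zero persists, so (4.3) and (4.7) hold with $w_j=e_j$. Each diagonal entry of $\Phi_{L_0}$ vanishes on the axis exactly at the zeros of $p$. Steps 1–3 therefore apply to the corresponding $G$.

For this Popov function, the minimum phase closed-loop matrix is a direct sum of companion matrices with characteristic polynomials $p(s)(s+\lambda_j)^2(s+\alpha_j)^{2m-2}$. Hence all eigenvalues of $\bar Y$ have geometric multiplicity one, and $\bar Y$ has finitely many invariant subspaces. For $r=m$, formula (2.9) depends only on $\ker\Pi$, so only finitely many $L$ satisfy $\widehat C(L)=\widehat C(L_0)$.

By Step 2, $L_0$ is thus a strict local minimizer, and it is not global. Changing $C$ to $C'$ changes $\mathcal J$ uniformly by at most $f(C-C')$. A non-global local minimizer near $L_0$ therefore exists for all $C'$ near $C$. ∎

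*Proof of the second statement of Theorem 3.1.* Consider the solution given by $L_0$ from Lemma 4.4. If it were persistent, the proof of Corollary 3.5(2) would make $\widehat C$ open at $L_0$. By Step 2 above and convexity, $L_0$ would be a global minimizer, contradicting Step 3. ∎

## 5. Conclusions

We have shown that $2m$ is the exact number of columns at which factorizing a controllable and regular KYP inequality stops creating local minimizers. The number does not depend on the state dimension, and the guarantee holds for every objective and every quadratic supply rate. The $\mathcal H_\infty$-optimal passivation problem already requires all $2m$ columns in the worst case, although $m+1$ suffice for generic output matrices.

These results concern local minimizers. They do not exclude saddle points and give no convergence rate for a particular algorithm. For singular $D+D^{\mathsf T}$, they apply only where the Popov function is not identically singular, and Example 3.4 shows that persistence needs such a restriction. We leave open how the threshold changes for parametric systems, where the factor must depend continuously on the parameters.
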